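# The computational cost of instance optimality in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore showed that the null space property characterizes the $n\times N$ matrices that can be decoded to the accuracy of best $k$-term approximation. They left open whether their decoder can be computed in polynomial time. This paper studies how large $k$ can be when the decoder must be efficient. In $\ell_1$, the null space property of order $K$ with constant $C<2$ makes $\ell_1$ minimization instance optimal of order $K$. We prove that for every $C>2$ almost nothing of this remains. Under a standard hypothesis on the clique problem, no polynomial time algorithm recovers even the vectors with $(\log N)^{O(1)}$ nonzero entries, although $K=N^{1-\epsilon}$ and $n$ exceeds $K$ only by a polylogarithmic factor. In $\ell_p$ with $p>1$, by contrast, only a constant factor is lost. We also treat decoders tailored to the matrix by unlimited preprocessing. For $2<C<2+\sqrt2$, a linear program then attains the order $cK^2/N$ in $\ell_1$. This is optimal up to a factor $N^\epsilon$ if there are injective functions that are exponentially hard to invert.

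**Key Words:** Compressed sensing, instance optimality, null space property, polynomial time decoding, lossless expanders.

**AMS Subject Classification:** 94A12, 68Q17, 41A46, 46B07

## 1 Introduction

In compressed sensing a signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where the *encoder* $\Phi$ is an $n\times N$ matrix. A *decoder* $\Delta$ then turns $y$ into an approximation of $x$. The benchmark for this process is the distance $\sigma_k(x)_X$, in a norm $X$, from $x$ to the vectors with at most $k$ nonzero entries. Following Cohen, Dahmen and DeVore [6], the pair $(\Phi,\Delta)$ is called *instance optimal* of order $k$ with constant $C_0$ if

$$\|x-\Delta(\Phi x)\|_X\le C_0\,\sigma_k(x)_X,\qquad x\in\mathbb R^N. \tag{1.1}$$

Whether such a decoder exists depends only on the null space $\mathcal N$ of $\Phi$. For $K\le N$, we say that $\Phi$ has the *null space property* $\mathrm{NSP}(K,C)$ in $X$ if

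$$\|\eta\|_X\le C\|\eta_{T^c}\|_X,\qquad \eta\in\mathcal N,\quad \#T\le K. \tag{1.2}$$

Here $\eta_T$ agrees with $\eta$ on $T$ and vanishes elsewhere. For $X=\ell_p$, it is proved in [6, §3] that (1.1) forces $\mathrm{NSP}(2k,C_0)$. Conversely, $\mathrm{NSP}(2k,C)$ gives (1.1) with $C_0=2C$ for the decoder

$$\Delta(y):=\operatorname*{Argmin}_{\Phi z=y}\sigma_k(z)_X. \tag{1.3}$$

This describes the information contained in the measurements, but not the cost of extracting it. Polynomial time solvability of (1.3) is left open in [6, §4], where the difficulty is avoided by a stronger assumption on $\Phi$. The proof of [6, Theorem 4.3] shows that if $\Phi$ has $\mathrm{NSP}(K,C)$ in $\ell_1$ with $C<2$, then $\ell_1$ minimization is instance optimal of order $K$.

When $C>2$, $\ell_1$ minimization can fail, while (1.3) works as well as before. One might expect another algorithm to take over, perhaps with a constant or logarithmic loss in the order. This is what happens under the restricted isometry property, where a worse constant costs only a constant factor in the order, see [4]. We are led to the following question:

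*If $\Phi$ has $\mathrm{NSP}(K,C)$, for which $k$ does (1.1) hold with a decoder that runs in polynomial time?*

The question has two readings. One may ask for a single algorithm that receives $\Phi$ and $y$. One may also fix $\Phi$ and allow unlimited effort in designing a fast decoder for it. We treat both.

In §2 we dispose of $X=\ell_p$ with $p>1$. There a single convex program attains an order proportional to $K$, whatever the value of $C$.

Our main result, Theorem 5.1, shows that $\ell_1$ behaves in the opposite way. Fix $C>2$ and $\beta<1$. Under a standard hypothesis on the clique problem, every polynomial time algorithm fails to recover some $k$-sparse vector from an encoder with $\mathrm{NSP}(K,C)$ in $\ell_1$, where

$$K=\lfloor N^\beta\rfloor,\qquad n\le K(\log N)^{O(1)},\qquad k\le(\log N)^{O(1)}. \tag{1.4}$$

Thus the order that can be decoded efficiently drops from $K$ to at most a power of $\log N$ as $C$ crosses $2$. This happens for noiseless data, and for encoders that use nearly the least possible number of measurements.

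The proof is prepared in §3 and §4. We add to the usual linear relaxation of the clique problem a register holding an additive hash of the whole clique. The hash comes from the lossless expanders of Kalev and Ta-Shma [11]. It allows us to follow the large entries of a null vector from one block of coordinates to the next, and to show that almost all of their mass comes from true cliques. This gives the null space property with a constant that tends to the critical value $2$.

In §6 we turn to fixed encoders. We show that every $\Phi$ with $\mathrm{NSP}(K,C)$ in $\ell_1$ has a linear programming decoder of order $cN(K/N)^r$, where $c$ and $r$ depend only on $C$. For $2<C<2+\sqrt2$ this order is $cK^2/N$, and we prove a matching hardness result under a hypothesis on one-way functions. In this range of $C$, an encoder of order $N^\beta$ can therefore be decoded efficiently up to order

$$k\approx N^{\max(0,\,2\beta-1)}, \tag{1.5}$$

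and in general no larger exponent is possible.

To our knowledge, earlier hardness results for sparse recovery do not apply to encoders that are promised to be instance optimal. We discuss them at the end of §5. Throughout, we write $\|\cdot\|_p$ for $\|\cdot\|_{\ell_p}$, and we use that $\mathrm{NSP}(K,C)$ in $\ell_1$ is equivalent to

$$\|\eta_T\|_1\le\theta\|\eta\|_1,\qquad \eta\in\mathcal N,\quad\#T\le K,\qquad\theta:=1-1/C. \tag{1.6}$$

## 2 The case $X=\ell_p$ with $p>1$

This case needs only standard tools, and we include it for comparison. Related facts are the implication from $\ell_p$-spread to $\ell_1$-spread subspaces in [8] and the Lebesgue inequalities for greedy algorithms in [17].

Let $1<p\le\infty$ and $1/p+1/p'=1$. We define $\Delta(y):=v+e$, where $(v,e)$ minimizes

$$K^{-1/p'}\|v\|_1+\|e\|_p\quad\text{subject to}\quad\Phi(v+e)=y. \tag{2.1}$$

**Theorem 2.1** *If $\Phi$ has $\mathrm{NSP}(K,C)$ in $\ell_p$, then the decoder (2.1) satisfies (1.1) in $\ell_p$ with $C_0=4C$ for all $k\le K(4C+4)^{-p'}$.*

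**Proof:** Let $T$ index the $k$ largest entries of $x$, and let $\sigma:=\|x_{T^c}\|_p$. Put $u:=v-x_T$, $f:=e-x_{T^c}$ and $E:=K^{-1/p'}\|u\|_1+\|f\|_p$. The error $\eta=u+f$ belongs to $\mathcal N$. Since $\sigma_K(u)_{\ell_p}\le K^{-1/p'}\|u\|_1$, see [6, (2.4)], we have $\|\eta\|_p\le CE$. Hence
$$\|u_T\|_1\le k^{1/p'}\|\eta-f\|_p\le k^{1/p'}(C+1)E.$$
Comparing $(v,e)$ with the feasible pair $(x_T,x_{T^c})$ gives
$$K^{-1/p'}\|u_{T^c}\|_1+\|e\|_p\le K^{-1/p'}\|u_T\|_1+\sigma.$$
Therefore $E\le2K^{-1/p'}\|u_T\|_1+2\sigma\le E/2+2\sigma$, so that $\|\eta\|_p\le4C\sigma$. $\square$

The exponent $p'$ tends to infinity as $p\to1$. Corollary 5.2 will show that it cannot be lowered.

## 3 Lossless shifts

A random map $\pi$ on a finite set $U$ will be called *$(M,\delta)$-lossless* if

$$\mathbb E\,\#\pi(S)\ge(1-\delta)\#S,\qquad S\subset U,\quad\#S\le M. \tag{3.1}$$

Given $\eta\in\mathbb R^U$, we order $U$ by decreasing values of $|\eta|$, breaking ties in a fixed way. The first element of a fibre $\pi^{-1}(z)$ is its *leader* and the others are *followers*. Let $F(z)$ be the sum of $|\eta|$ over the followers in $\pi^{-1}(z)$. The next lemma is a variant of the collision estimates of Berinde, Gilbert, Indyk, Karloff and Strauss [2].

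**Lemma 3.1** *Let $\pi$ be $(M,\delta)$-lossless.*

*(i) If $\eta$ has at most $M$ nonzero entries, then $\mathbb E\sum_zF(z)\le\delta\|\eta\|_1$.*

*(ii) For every $\eta$ and every $K$,*
$$\mathbb E\max_{\#R\le K}\sum_{z\in R}F(z)\le(2\delta+K/M)\|\eta\|_1.$$

**Proof:** The number of followers among the first $j$ elements of $U$ equals $j$ minus the number of their images. For $j\le M$ its mean is at most $\delta j$. Summation by parts gives (i).

For (ii), cut $U$ into consecutive blocks $U_1,U_2,\dots$ of size $M$, the last possibly smaller. The same summation shows that $U_1$ contributes at most $\delta\|\eta\|_1$ in the mean. For $l\ge2$ and any $R$ with $\#R\le K$, at most $K+\#U_l-\#\pi(U_l)$ elements of $U_l$ are mapped into $R$. This bound does not depend on $R$, and its mean is at most $K+\delta M$. On $U_l$ we have $|\eta|\le\|\eta_{U_{l-1}}\|_1/M$. Summing over $l$ gives (ii). $\square$

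We now fix an integer $g\ge6$. For a large multiple $b$ of $g$, we choose a prime $q$ with $b^g\le q\le2b^g$ and put

$$B:=b^b,\qquad M:=B^{g-4},\qquad\delta:=2/b. \tag{3.2}$$

Let $\Lambda$ be the space of polynomials in $\mathbb F_q[\xi]$ of degree less than $b$. For $\alpha\in\mathbb F_q$ and $v\in\Lambda$, let $H_\alpha v\in\Lambda$ be the remainder of $\xi^bv$ modulo $(\xi-\alpha)^b$. The following lemma is a form of the theorem of Kalev and Ta-Shma [11], which builds on [9]. We give a short version of their argument.

**Lemma 3.2** *For $\alpha$ uniform in $\mathbb F_q$, the map $(z,v)\mapsto z+H_\alpha v$ on $\Lambda\times\Lambda$ is $(M,\delta)$-lossless.*

**Proof:** Identify $(z,v)$ with the polynomial $f=z+\xi^bv$, whose degree is less than $2b$. Its remainder modulo $(\xi-\alpha)^b$ is $z+H_\alpha v$, and this remainder determines
$$J_\alpha f:=(f(\alpha),f'(\alpha),\dots,f^{(b-1)}(\alpha)).$$
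Let $S$ be a nonempty set of at most $M$ such polynomials.

Consider the polynomials $Q\in\mathbb F_q[Y_0,\dots,Y_{b-1}]$ of degree less than $b^{g-3}$ in each variable. They form a space of dimension $B^{g-3}$. The polynomial $Q[f]:=Q(f,f',\dots,f^{(b-1)})$ has degree less than $2b^{g-1}\le\delta q$. Since $2b^{g-1}M<B^{g-3}$, some nonzero $Q_0$ in this space satisfies $Q_0[f]=0$ for all $f\in S$.

Obtain $Q_{i+1}$ from $Q_i$ by differentiating with respect to the variable of highest index that occurs in $Q_i$. All individual degrees are below $q$, so the sequence reaches a nonzero constant. For $f\in S$, let $i(f)\ge1$ be the least $i$ with $Q_i[f]\ne0$. Call $f$ *regular at $\alpha$* if $Q_{i(f)}[f](\alpha)\ne0$. Each $f$ is regular with probability at least $1-\delta$. It therefore suffices to show that $J_\alpha$ is injective on the elements of $S$ that are regular at $\alpha$.

For such an $f$, the index $i=i(f)$ is the least one with $Q_i(J_\alpha f)\ne0$, so it is determined by $J_\alpha f$. Let $Y_j$ be the variable of highest index in $Q_{i-1}$. Differentiating the identity $Q_{i-1}[f]=0$ a total of $l\ge1$ times gives
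$$Q_i[f]\,f^{(j+l)}=R_l(f,\dots,f^{(j+l-1)}),$$
where the polynomial $R_l$ depends only on $Q_{i-1}$ and $l$. Hence $J_\alpha f$ determines all derivatives of $f$ at $\alpha$. Since $\deg f<q$, it determines $f$. $\square$

The hash used in §4 has a private and a public component. For the private one, let $Z:=(\mathbb F_q^{b/g})^{g+1}$. For $r=0,\dots,g$, let $Z_r$ be the subspace on which block $r$ vanishes, and fix a linear isomorphism $\iota_r:\Lambda\to Z_r$. For the public one, let $\Lambda'$ be either $\{0\}$ or $\Lambda$. We put

$$\Gamma:=Z\times\Lambda',\qquad\Gamma_r:=Z_r\times\Lambda',\qquad\text{so that}\quad\bigcap_r\Gamma_r=\{0\}\times\Lambda'. \tag{3.3}$$

A *seed* is an element $(r,\alpha)$ of $\mathcal A:=\{0,\dots,g\}\times\mathbb F_q$, and $r$ is its *type*. Given a set $V\subset\Lambda$ and a map $u:V\to\Lambda'$, we define

$$h_{(r,\alpha)}(v):=(\iota_rH_\alpha v,\ H_\alpha u(v))\in\Gamma_r,\qquad v\in V. \tag{3.4}$$

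**Lemma 3.3** *Let $s_i=(r_i,\alpha_i)$, $i=1,\dots,l$, be independent uniform seeds. Then the maps*
$$(\lambda,u_1,\dots,u_l)\mapsto\lambda+\sum_iH_{\alpha_i}u_i\quad\text{on }\Lambda^{l+1},\qquad(z,v_1,\dots,v_l)\mapsto z+\sum_ih_{s_i}(v_i)\quad\text{on }\Gamma\times V^l$$
*are $(M,l\delta)$-lossless.*

**Proof:** Take first $l=1$. The first map is that of Lemma 3.2. For the second, fix $r$. The map $(\zeta,v)\mapsto\zeta+\iota_rH_\alpha v$ on $Z\times V$ preserves block $r$ of $\zeta$. Applying Lemma 3.2 separately for each value of this block shows that it is $(M,\delta)$-lossless.

Now let $S\subset Z\times\Lambda'\times V$ with $\#S\le M$. Give each pair $(\zeta,v)$ the weight $\#\{\lambda:(\zeta,\lambda,v)\in S\}$. The triples in $S$ whose pair is a leader have distinct images in $\Gamma$. By Lemma 3.1(i), the mean number of other triples is at most $\delta\#S$. This settles the case $l=1$.

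For general $l$, add the summands one at a time. At each step, apply the case $l=1$ separately for each value of the variables not yet used. The mean size of the image is multiplied by at least $1-\delta$ at each step, and $(1-\delta)^l\ge1-l\delta$. $\square$

## 4 An encoder built from a graph

Fix $t\ge3$. In this section and the next, $c$ denotes constants that depend only on $t$ and $g$, and $b$ is large in terms of $t$ and $g$.

Let $G$ be a $t$-partite graph with nonempty parts $V_1,\dots,V_t$ and at most $B$ vertices. We regard its vertex set $V$ as a subset of $\Lambda$. By a *clique* we mean a tuple $w\in V_1\times\dots\times V_t$ of pairwise adjacent vertices. We assume that $u:V\to\Lambda'$ is such that

$$w\mapsto(u(w_1),\dots,u(w_t))\quad\text{is injective on cliques.} \tag{4.1}$$

When $\Lambda'=\{0\}$, this says that $G$ has at most one clique.

A *point* is an element $s=(s_1,\dots,s_t)$ of $\mathcal A^t$, with $s_l=(r_l,\alpha_l)$. A *plane* $P$ with *directions* $i<j$ is a set of points obtained by fixing $s_l$ for all $l\ne i,j$. The number of planes is
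$$\kappa:=\binom t2(\#\mathcal A)^{t-2}\le b^{gt}.$$
A *label* of $P$ is a triple $\tau=(z,v_i,v_j)\in\Gamma\times V_i\times V_j$. Its *value* at a point $s\in P$ is

$$\pi_{P,s}(\tau):=z+h_{s_i}(v_i)+h_{s_j}(v_j). \tag{4.2}$$

The label is *admissible* if $v_i$ and $v_j$ are adjacent and if, in case the fixed seeds of $P$ all have the same type $r$, we have $z\in\Gamma_r$.

We define a matrix $\Psi$ with one column for each plane and each admissible label of that plane. A vector $\eta\in\mathbb R^N$ thus consists of one block $\eta_P$ for each plane. We extend $\eta_P$ by zero to the inadmissible labels. The entries of $\Psi\eta$ are of two kinds.

**Consistency rows.** Take a point $s$, an element $z\in\Gamma$, an index $i$, a vertex $v\in V_i$, and two planes $P,P'$ through $s$ that have the direction $i$. The corresponding entry is

$$\sum_{\tau:\ \pi_{P,s}(\tau)=z,\ v_i=v}\eta_P(\tau)\ -\sum_{\tau:\ \pi_{P',s}(\tau)=z,\ v_i=v}\eta_{P'}(\tau). \tag{4.3}$$

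**Output rows.** Take a point $s$, a plane $P$ through $s$, and $\lambda\in\Lambda'$. The corresponding entry is

$$\sum_{\tau:\ \pi_{P,s}(\tau)\in Z\times\{\lambda\}}\eta_P(\tau). \tag{4.4}$$

The entries of $\Psi$ belong to $\{0,\pm1\}$, and each column has at most $2t(\#\mathcal A)^2$ nonzero entries. We have $B^g\le\#\Lambda\le2^bB^g$ and $\#Z\le4^bB^{g+1}$. It follows that, if $G$ has an edge,

$$B^g\le N\le B^{g+4}\ \text{ for }\Lambda'=\{0\},\qquad B^{2g}\le N\le B^{2g+4}\ \text{ for }\Lambda'=\Lambda. \tag{4.5}$$

The upper bounds also hold for the number of rows. It is essential that these exponents do not depend on $t$. Note also that $b\le\log N$.

A *track* is a pair $\omega=(o,w)$ consisting of an *offset* $o\in\Gamma$ and a clique $w$. It has a value at each point and a label on each plane, given by

$$z_s(\omega):=o+\sum_{l=1}^th_{s_l}(w_l),\qquad\tau_P(\omega):=\Big(o+\sum_{l\ne i,j}h_{s_l}(w_l),\ w_i,\ w_j\Big). \tag{4.6}$$

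For $s\in P$, the value of $\tau_P(\omega)$ at $s$ is $z_s(\omega)$.

When $o=0$, all these labels are admissible. We denote their indicator vector by $x^w\in\{0,1\}^N$. It has $\kappa$ nonzero entries. The consistency rows vanish on $x^w$. The output row $(s,P,\lambda)$ gives $1$ if $\lambda=\sum_lH_{\alpha_l}u(w_l)$, and $0$ otherwise. Therefore

$$\Psi x^w\ \text{ can be computed from }u(w_1),\dots,u(w_t). \tag{4.7}$$

The following estimate is the core of the paper. It involves no complexity assumption.

**Theorem 4.1** *Let $K\le B^{g-5}$. For every $\eta\in\mathbb R^N$ and every $T$ with $\#T\le K$,*

$$\|\eta_T\|_1\le\Big(\frac12+\frac cb\Big)\|\eta\|_1+c\,\kappa\sqrt K\,\|\Psi\eta\|_2. \tag{4.8}$$

For the proof we fix $\eta$ and put $e:=\sqrt K\|\Psi\eta\|_2$. Given a point $s$ and $z\in\Gamma$, each plane $P$ through $s$ has a nonempty fibre $\pi_{P,s}^{-1}(z)$. It has a leader and followers with respect to $\eta_P$, which we call the leader and followers of $P$ at $(s,z)$. We define:

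- $\mu(s,z)$ as the largest value of $|\eta_P(\tau)|$ over the leaders $\tau$ at $(s,z)$ of the planes $P$ through $s$;
- $D(s,z)$ as the sum of $|\eta_P|$ over all followers at $(s,z)$ of all these planes, plus the largest absolute value of an entry (4.3) with the given $s$ and $z$;
- $d(s)$ as the maximum of $\sum_{z\in R}D(s,z)$ over all $R\subset\Gamma$ with $\#R\le K$.

By Lemma 3.3, the map $\pi_{P,s}$ is $(M,2\delta)$-lossless for $s$ uniform in $P$. Moreover $K/M\le\delta$. We apply Lemma 3.1(ii) to the followers and the Cauchy–Schwarz inequality to the entries (4.3). For a uniform point $s$, this gives

$$\bar d:=\mathbb E\,d(s)\le5\delta\binom t2\frac{\|\eta\|_1}{\kappa}+e. \tag{4.9}$$

We call $(s,z)$ *clean* if $\mu(s,z)>3D(s,z)$.

**Lemma 4.2** *The leader $\tau$ at $(s,z)$ of any plane $P$ through $s$ satisfies $|\eta_P(\tau)|\ge\mu(s,z)-2D(s,z)$. If $(s,z)$ is clean, there is a unique track $\omega$ such that $\tau_P(\omega)$ is the leader of $P$ at $(s,z)$ for every $P$ through $s$. These leaders are admissible.*

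**Proof:** Write $\mu$ and $D$ for the values at $(s,z)$. Let $P,P'$ share the direction $i$, and let $\tau,\tau'$ be their leaders. Consider (4.3) with $v$ equal to the vertex of $\tau$ in $V_i$. It shows that
$$|\eta_P(\tau)|\le|\eta_{P'}(\tau')|+D.$$
It also shows that $|\eta_P(\tau)|\le D$ if $\tau'$ has a different vertex in $V_i$. Any two planes through $s$ either share a direction or both share one with a third plane through $s$. This proves the first claim.

If $(s,z)$ is clean, all leaders have $|\eta_P(\tau)|>D\ge0$. Hence they are admissible, and they have the same vertex in each shared direction. Their vertices therefore form a clique $w$. The required track has the offset $o=z-\sum_lh_{s_l}(w_l)$. $\square$

We define the *weight* $m_s(\omega)$ to be $\mu(s,z_s(\omega))$ if $(s,z_s(\omega))$ is clean and $\omega$ is its track, and $0$ otherwise. For a set $\Omega$ of tracks, $m_s(\Omega)$ denotes the sum of their weights. The next lemma shows that little weight is lost when the point moves.

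**Lemma 4.3** *If $s$ and $s'$ differ in at most one coordinate, and $\Omega$ is any set of at most $K$ tracks, then*
$$\sum_{\omega\in\Omega}\big(m_s(\omega)-m_{s'}(\omega)\big)_+\le2d(s)+6d(s').$$

**Proof:** We may assume that $m_s>0$ on $\Omega$. The tracks in $\Omega$ then have distinct values at $s$, and hence distinct labels on each plane through $s$. Suppose that $s$ and $s'$ agree outside coordinate $i$. Let $\mathcal P$ be the set of planes through $s$ that have the direction $i$. All of them contain $s'$.

Consider first the tracks $\omega$ for which $\tau_P(\omega)$ is a follower at $(s',z_{s'}(\omega))$ for some $P\in\mathcal P$. By Lemma 4.2 at the clean pair $(s,z_s(\omega))$, we have $m_s(\omega)\le3|\eta_P(\tau_P(\omega))|$. The pairs $(P,\tau_P(\omega))$ are distinct, and they involve at most $K$ values $z_{s'}(\omega)$. These tracks therefore contribute at most $3d(s')$.

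For each remaining track, $\tau_P(\omega)$ is the leader at $(s',z_{s'}(\omega))$ for all $P\in\mathcal P$. In particular, these tracks have distinct values at $s'$. Write $z=z_s(\omega)$ and $z'=z_{s'}(\omega)$. Lemma 4.2 gives
$$\mu(s',z')\ge m_s(\omega)-2D(s,z).$$
If $(s',z')$ is clean, its track is $\omega$, because the labels on the planes in $\mathcal P$ determine all $t$ vertices and the offset. Then $m_{s'}(\omega)=\mu(s',z')$. If it is not clean, then $\mu(s',z')\le3D(s',z')$. In both cases
$$m_s(\omega)-m_{s'}(\omega)\le2D(s,z)+3D(s',z').$$
The remaining tracks thus contribute at most $2d(s)+3d(s')$. $\square$

**Proof of Theorem 4.1:** Choose a uniform point $s$ and a uniform plane $P$ through it. Choose $(s',P')$ independently in the same way. Both $P$ and $P'$ are then uniform among all planes.

For $l=0,\dots,t$, let $s^l:=(s'_1,\dots,s'_l,s_{l+1},\dots,s_t)$. Each $s^l$ is a uniform point. With $L:=8\sum_{l=0}^td(s^l)$, Lemma 4.3 gives

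$$m_s(\Omega)\le m_{s'}(\Omega)+L\quad\text{whenever }\#\Omega\le K,\qquad\mathbb EL=8(t+1)\bar d. \tag{4.10}$$

The inequality holds for all such $\Omega$ simultaneously, so we may apply it to sets that depend on $s$ and $s'$.

Let $T_P$ be the set of labels of $P$ that belong to $T$. From now on, $\Omega$ is the set of tracks of the clean pairs $(s,z)$ with $z\in\pi_{P,s}(T_P)$. It depends only on $(s,P)$, and $\#\Omega\le K$. The sum of $|\eta_P|$ over the fibre of $z$ is at most $\mu(s,z)+D(s,z)$. This is at most $4D(s,z)$ when $(s,z)$ is not clean. Hence

$$\frac{\|\eta_T\|_1}{\kappa}=\mathbb E\sum_{\tau\in T_P}|\eta_P(\tau)|\le\mathbb E\,m_s(\Omega)+4\bar d. \tag{4.11}$$

Let $\Omega_0$ consist of the tracks in $\Omega$ with offset in $\{0\}\times\Lambda'$. We first bound the weight of the other tracks. By (3.3), each of them lies in one of the sets $\Omega^r:=\{(o,w)\in\Omega:o\notin\Gamma_r\}$. Suppose that all seeds of $s'$ have type $r$. Then the tracks in $\Omega^r$ have inadmissible labels on the planes through $s'$. Thus $m_{s'}(\Omega^r)=0$, and (4.10) gives $m_s(\Omega^r)\le L$. These $g+1$ events are disjoint and independent of $(s,P)$, and each has probability $(g+1)^{-t}$. Therefore

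$$\mathbb E\,m_s(\Omega\setminus\Omega_0)\le(g+1)^t\,\mathbb EL\le c\bar d. \tag{4.12}$$

We turn to $\Omega_0$. By (4.1), a track with offset $(0,\lambda)$ and clique $w$ is determined by $(\lambda,u(w_1),\dots,u(w_t))$. The $\Lambda'$ component of its value at $s'$ is
$$\lambda+\sum_lH_{\alpha'_l}u(w_l).$$
Given $(s,P)$, this is an $(M,t\delta)$-lossless map on $\Omega_0$, by Lemma 3.3. Let $\Omega_1\subset\Omega_0$ be its set of leaders for the weights $m_s$. Lemma 3.1(i) and (4.10) give

$$(1-t\delta)\,\mathbb E\,m_s(\Omega_0)\le\mathbb E\,m_s(\Omega_1)\le\mathbb E\,m_{s'}(\Omega_1)+\mathbb EL. \tag{4.13}$$

The labels $\tau_{P'}(\omega)$, $\omega\in\Omega_1$, occur in different output rows $(s',P',\lambda)$, and these rows have disjoint supports. Any real numbers satisfy $2|a_1|\le\sum_i|a_i|+|\sum_ia_i|$. Applying this in each of these rows, we find
$$\sum_{\omega\in\Omega_1}|\eta_{P'}(\tau_{P'}(\omega))|\le\tfrac12\|\eta_{P'}\|_1+\tfrac12e.$$
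The tracks in $\Omega_1$ have distinct values at $s'$, so Lemma 4.2 yields

$$m_{s'}(\Omega_1)\le\tfrac12\|\eta_{P'}\|_1+\tfrac12e+2d(s'). \tag{4.14}$$

Since $\mathbb E\|\eta_{P'}\|_1=\|\eta\|_1/\kappa$, the estimates (4.11)–(4.14) combine to
$$\frac{\|\eta_T\|_1}{\kappa}\le\frac1{2(1-t\delta)}\,\frac{\|\eta\|_1}{\kappa}+c(e+\bar d).$$
Inserting (4.9) and $\delta=2/b$ gives (4.8). $\square$

## 5 The case $X=\ell_1$

We now use the following assumption.

**Hypothesis A** *There is no exponent $A$ such that, for every fixed $t$, some randomized algorithm decides in time $O(\nu^A)$, with error probability at most $1/3$, whether a graph on $\nu$ vertices has a clique of size $t$.*

This is a randomized form of the conjecture $\mathrm{FPT}\ne\mathrm W[1]$, in which the algorithm may depend on $t$. It follows from the randomized exponential time hypothesis by the usual reduction to the clique problem, see [5].

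**Theorem 5.1** *Assume Hypothesis A. Let $C>2$, let $\beta\in(0,1)$ be rational, and let $\mathcal D$ be any randomized polynomial time algorithm. Then there is an exponent $a$ such that, for infinitely many $N$ and with $K=\lfloor N^\beta\rfloor$, there are an $n\times N$ integer matrix $\Phi$ with entries bounded by $N$ and a vector $x\in\{0,1\}^N$ for which:*

*(i) $\Phi$ has $\mathrm{NSP}(K,C)$ in $\ell_1$, and $n\le K(\log N)^a$;*

*(ii) $x$ has at most $(\log N)^a$ nonzero entries;*

*(iii) the probability that $\|\mathcal D(\Phi,\Phi x)-x\|_\infty<1/2$ is less than $1/2$.*

**Proof:** Suppose that the conclusion is false. Then, for every $a$ and all sufficiently large $N$, rounding the output of $\mathcal D$ recovers $x$ with probability at least $1/2$ whenever (i) and (ii) hold. Fix $g\ge6$ with $\beta(g+4)\le g-5$. Let $t\ge3$, and consider a graph on a large number $\nu$ of vertices. Take $t$ copies $V_1,\dots,V_t$ of its vertex set, and join vertices in different copies when the original vertices are adjacent.

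We first isolate a clique, in the manner of Valiant and Vazirani [19]. For each $i$, choose $j_i$ uniformly from $\{1,\dots,\lceil\log_2\nu\rceil+1\}$, and keep each vertex of $V_i$ independently with probability $2^{-j_i}$. For any given set of $m\ge1$ vertices in $V_i$, one choice of $j_i$ gives $1/4<m2^{-j_i}\le1/2$. For that choice, exactly one of the $m$ vertices is kept with probability at least $1/8$. We apply this for $i=1,\dots,t$ to the set of vertices of $V_i$ that still lie in a clique. If there was a clique, then with probability at least $(8\log_2\nu+16)^{-t}$ the remaining graph $G$ has exactly one clique $w$.

Let $b$ be the least multiple of $g$ with $b^b\ge t\nu$. Then $B\le\nu^2$ for large $\nu$. We form the matrix $\Psi$ of §4 for $G$, with $\Lambda'=\{0\}$, abandoning the attempt if $G$ has an empty part or no edge. By (4.5), we have $K\le B^{g-5}$. Suppose that the isolation has succeeded. Then Theorem 4.1 applies. By (4.7), the vector $y_0:=\Psi x^w$ is known without knowledge of $w$: it equals $0$ in the consistency rows and $1$ in the output rows.

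We next reduce the number of rows. Let $\Xi$ be a matrix of independent random signs with
$$n:=K(b\kappa\,\#\mathcal A)^2\lceil\log_2N\rceil$$
rows, and put $\Phi:=\Xi\Psi$. We use the $M^*$ bound [21, Theorem 9.4.2]. It states that for any bounded set $W$, the expected Euclidean diameter of $W\cap\ker\Xi$ is at most an absolute constant times
$$n^{-1/2}\,\mathbb E\sup_{v\in W}\langle\mathbf g,v\rangle,$$
where $\mathbf g$ is a standard Gaussian vector. Take for $W$ the image under $\Psi$ of the unit ball of $\ell_1^N$. The columns of $\Psi$ have Euclidean norm at most $\sqrt{2t}\,\#\mathcal A$, so the last expectation is at most $c\,\#\mathcal A\sqrt{\log N}$. By Markov's inequality, with probability at least $1/2$,

$$\kappa\sqrt K\,\|\Psi\eta\|_2\le\frac cb\|\eta\|_1,\qquad\eta\in\ker\Phi. \tag{5.1}$$

In that event, (4.8) and (1.6) show that $\Phi$ has $\mathrm{NSP}(K,C)$ once $\nu$ is large. The numbers $b$, $\kappa$ and $\#\mathcal A$ are bounded by powers of $\log N$. Hence the entries of $\Phi$ are bounded by $N$, and (i) and (ii) hold for $\Phi$ and $x^w$ with an exponent $a=a(t,g)$.

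Finally we run $\mathcal D$ on $(\Phi,\Xi y_0)$ and round its output. We read off the vertices from the labels on the planes through one point, and accept if they form a clique. This procedure never accepts a graph without a clique. It accepts a graph with a clique with probability at least $\frac14(8\log_2\nu+16)^{-t}$. Thus $\nu$ independent repetitions decide the problem for large $\nu$.

All the matrices involved have at most $\nu^{2g+8}$ rows and columns. The total time is therefore $O(\nu^A)$, where $A$ depends on $g$ and $\mathcal D$ but not on $t$. This contradicts Hypothesis A. $\square$

Each encoder in Theorem 5.1 has a decoder that is instance optimal of order $\lfloor K/2\rfloor$ with constant $2C$. Its number of rows is optimal up to the factor $(\log N)^a$, since $\mathrm{NSP}(K,C)$ makes any $K$ columns independent. On the other hand, (1.1) with any finite $C_0$ implies exact recovery of $k$-sparse vectors. The theorem therefore excludes efficient decoders of polylogarithmic order, however large a constant $C_0$ we allow. In particular, it excludes approximating the minimum in (1.3) within any factor.

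It also shows that the exponent in Theorem 2.1 is sharp when $C$ is allowed to grow with $N$.

**Corollary 5.2** *Assume Hypothesis A. Let $1<p\le\infty$, $0<\gamma<p'$ and $c_0>0$. No randomized polynomial time algorithm has the following property: for all $K$ and $C$ and all integer matrices $\Phi$ with $\mathrm{NSP}(K,C)$ in $\ell_p$, it recovers from $(\Phi,\Phi x)$, with probability at least $1/2$, each $x\in\{0,1\}^N$ with at most $c_0KC^{-\gamma}$ nonzero entries.*

**Proof:** Apply Theorem 5.1 with constant $3$ and $\beta>\gamma/p'$. For $\eta\in\mathcal N$ and $\#T\le K$,
$$\|\eta\|_p\le\|\eta\|_1\le3\|\eta_{T^c}\|_1\le3N^{1/p'}\|\eta_{T^c}\|_p.$$
So these matrices have $\mathrm{NSP}(K,C)$ in $\ell_p$ with $C=3N^{1/p'}$. For this $C$, the number $c_0KC^{-\gamma}$ grows like a positive power of $N$, and eventually exceeds $(\log N)^a$. $\square$

Let us compare these results with earlier work. Finding the sparsest solution of a linear system is NP-hard [14], and sparse vectors are hard to find even approximately [3, 7]. Over $\mathbb F_2$, an inapproximability factor $N^{1-\epsilon}$ was recently obtained [16]. These statements concern arbitrary matrices and do not assert that a stable decoder exists. Verifying the null space or restricted isometry property is also hard [1, 18], whereas in Theorem 5.1 the property is guaranteed.

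Closer to our question are the lower bounds for sparse regression. They include bounds in terms of restricted eigenvalues [22] and evidence from low degree polynomials for a gap between $k$ and $k^2$ samples [12]. Lin, Mirrokni and Woodruff [13] proved, under a small set expansion hypothesis, that sparse least squares must lose a factor in sparsity that is almost linear in the restricted condition number. Their result resembles the case $p=2$ of Corollary 5.2, and unlike the corollary it applies to bounded condition numbers. In that setting a bounded condition number costs only a bounded factor. In Theorem 5.1 the constant is $2+\epsilon$ and the loss is $N^{1-\epsilon}$.

## 6 The case $X=\ell_1$ with a fixed encoder

The encoders of §5 hide a single difficult signal, which a decoder designed for $\Phi$ could store. We now ask how much such preprocessing can achieve in general. For $S\subset\{1,\dots,N\}$, consider the linear program

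$$\Delta_S(y):=\operatorname*{Argmin}_{\Phi z=y}\|z_{S^c}\|_1. \tag{6.1}$$

This decoder is used in [10, 20] when part of the support of $x$ is known. Here $S$ will depend on $\Phi$ alone. Our way of choosing it, by extracting almost disjoint vectors and averaging over signs, is in the spirit of Rosenthal's work on subspaces of $L_1$ [15].

**Theorem 6.1** *Let $C\ge2$, and let $r$ be the least integer with $(1-1/C)^r<1/2$. There are constants $c_0,C_0>0$, depending only on $C$, with the following property. For every $\Phi$ with $\mathrm{NSP}(K,C)$ in $\ell_1$, there is a set $S$ such that $\Delta_S$ satisfies (1.1) in $\ell_1$ for all*
$$1\le k\le c_0N(K/N)^r.$$
*In particular, for $C<2+\sqrt2$ this range is $1\le k\le c_0K^2/N$.*

**Proof:** By taking $c_0$ small we may assume $K\ge4$. Let $\theta=1-1/C$, and choose $\epsilon>0$ with $(\theta+\epsilon)^r<1/2$. Put
$$L:=\lfloor K/4\rfloor,\qquad R:=\lceil N/(\epsilon^2L)\rceil,\qquad k_j:=\lfloor L/R^{j-1}\rfloor.$$
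Then $Rk_{j+1}\le k_j$ and $\sum_jk_j\le2L$. We say that a set $S$ is *$(k,\vartheta)$-good* if
$$\|\eta_T\|_1\le\vartheta\|\eta_{S^c}\|_1,\qquad\eta\in\mathcal N,\quad T\subset S^c,\quad\#T\le k.$$
Applying (1.6) to $S\cup T$ shows that every $S$ with $\#S\le2L$ is $(2L,\theta)$-good.

We claim that for each $j\ge1$ there is a $(k_j,(\theta+\epsilon)^j)$-good set $S_j$ with $\#S_j\le k_1+\dots+k_{j-1}$. For $j=1$, take the empty set. Suppose that $S_j$ has been found, and write $\vartheta:=(\theta+\epsilon)^j$. Assume that no set obtained by adding at most $k_j$ elements to $S_j$ is $(k_{j+1},\vartheta(\theta+\epsilon))$-good.

Start from $U_0:=S_j$. For $i=1,\dots,R$, we can then find $\eta^i\in\mathcal N$ and $T_i\subset U_{i-1}^c$ with $\#T_i\le k_{j+1}$ such that

$$\|\eta^i_{U_{i-1}^c}\|_1=1,\qquad a_i:=\|\eta^i_{T_i}\|_1>\vartheta(\theta+\epsilon), \tag{6.2}$$

and we set $U_i:=U_{i-1}\cup T_i$. Let $U:=U_R$ and $\bar a:=\sum_ia_i$.

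Write $\eta^i_{U^c}=v^i+f^i$, where $v^i$ retains the $L$ largest entries. Since $U_{i-1}$ is $(2L,\theta)$-good, we have $\|v^i\|_1\le\theta-a_i$. Also
$$\|f^i\|_2^2\le\|f^i\|_\infty\|f^i\|_1\le1/L.$$
Let $\eta:=\sum_i\pm\eta^i$ with independent random signs. Jensen's inequality on each of the disjoint sets $T_i$ gives $\mathbb E\|\eta_{U\setminus S_j}\|_1\ge\bar a$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|\eta_{U^c}\|_1\le R\theta-\bar a+\sqrt{NR/L}\le R(\theta+\epsilon)-\bar a.$$
Since $S_j$ is $(k_j,\vartheta)$-good and $\#(U\setminus S_j)\le k_j$, we also have
$$(1-\vartheta)\|\eta_{U\setminus S_j}\|_1\le\vartheta\|\eta_{U^c}\|_1.$$
Taking expectations yields $\bar a\le R\vartheta(\theta+\epsilon)$. This contradicts (6.2) and proves the claim.

Now take $S:=S_r$ and $\vartheta:=(\theta+\epsilon)^r<1/2$. For a suitable $c_0$, every $k$ in the stated range is at most $k_r$. Given $x$, let $\eta:=\Delta_S(\Phi x)-x$. Let $T$ consist of those indices of the $k$ largest entries of $x$ that lie outside $S$. Minimality in (6.1) gives
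$$\|\eta_{S^c\setminus T}\|_1\le\|\eta_T\|_1+2\sigma_k(x)_{\ell_1}.$$
Hence $\|\eta_{S^c}\|_1\le2\vartheta\|\eta_{S^c}\|_1+2\sigma_k(x)_{\ell_1}$. Since $\#S\le K$, we have $\|\eta\|_1\le C\|\eta_{S^c}\|_1$. This proves (1.1) with $C_0=2C/(1-2\vartheta)$. $\square$

For the converse we need a different hypothesis. A fixed encoder with the null space property is injective on sparse vectors and easy to apply. If it cannot be decoded, it is an injective function that is hard to invert. We therefore assume that such functions exist.

**Hypothesis B** *There is a $c_1>0$ such that, for infinitely many $m$, some Boolean circuit of fan-in two with $m$ nodes computes an injective map that no circuit of size less than $2^{c_1m}$ inverts on its whole range.*

**Theorem 6.2** *Assume Hypothesis B. Let $C>2$, $0<\beta<1$, $\gamma>\max(0,2\beta-1)$ and $A>0$. For infinitely many $N$, there is an $n\times N$ matrix $\Phi$ with $n\le N$ and entries in $\{0,\pm1\}$ such that:*

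*(i) $\Phi$ has $\mathrm{NSP}(\lfloor N^\beta\rfloor,C)$ in $\ell_1$;*

*(ii) no Boolean circuit of size $N^A$ recovers from $\Phi x$ every $x\in\{0,1\}^N$ with at most $N^\gamma$ nonzero entries.*

*If $\beta<1/2$, then $N^\gamma$ can be replaced by $(\log N)^a$ for some $a$ independent of $N$.*

**Proof:** Choose a rational $\phi\in[0,1)$ with $2\beta-1<\phi<\gamma$, taking $\phi=0$ if $\beta<1/2$. Consider the integers $g$ for which $j:=2g\phi/(1-\phi)$ is an integer. For them,
$$\frac j{2g+j}=\phi,\qquad\frac{g+j}{2g+j}=\frac{1+\phi}2>\beta.$$
We fix such a $g\ge6$, large enough that

$$g+j-5\ge\beta(2g+j+4). \tag{6.3}$$

Take a circuit with $m$ nodes from Hypothesis B. Divide its nodes into $J\ge4$ groups of size at most $\lceil m/J\rceil$, where $J$ is a constant to be chosen.

We define a graph with $t=\binom J3$ parts, one for each triple of groups. The vertices of a part are the assignments of bits to its three groups that respect every gate lying in these groups together with its inputs. Vertices in different parts are adjacent if they agree on their common nodes. Every gate is checked in some part, so the cliques correspond exactly to the evaluations of the circuit.

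Let $b$ be the least multiple of $g$ with $b^b\ge t\,2^{3\lceil m/J\rceil}$. Then $B\le2^{4m/J}$ for large $m$. We take $\Lambda'=\Lambda$, and let $u(v)$ encode the bits that $v$ assigns to output nodes. Since the circuit computes an injective map, (4.1) holds. By Theorem 4.1, the resulting matrix $\Psi$ has $\mathrm{NSP}(B^{g-5},C)$ for large $m$.

Put $R:=B^j$ and define
$$\Phi(x^1,\dots,x^R):=(\Psi x^1,\ x^2-x^1,\ \dots,\ x^R-x^1),$$
deleting dependent rows so that $n\le N$. The null vectors of $\Phi$ are those of $\Psi$ repeated $R$ times. Hence $\Phi$ has $\mathrm{NSP}(B^{g+j-5},C)$. By (4.5), its number of columns satisfies
$$B^{2g+j}\le N\le B^{2g+j+4}.$$
Thus (i) follows from (6.3).

For each clique $w$, the vector $x=(x^w,\dots,x^w)$ has $\kappa B^j\le(\log N)^{gt}N^\phi$ nonzero entries. For large $m$ this is at most $N^\gamma$. By (4.7), a circuit of size at most $N^3$ computes $\Phi x$ from the output of the given circuit, and the corresponding input can be read from $x$. A decoder of size $N^A$ would therefore give an inverting circuit of size at most
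$$N^{A+4}\le2^{4(A+4)(2g+j+4)m/J}.$$
Since $g$ and $j$ do not depend on $J$, we can choose $J$ so that this is less than $2^{c_1m}$. This proves (ii). The last assertion is the case $\phi=0$. $\square$

Theorems 6.1 and 6.2 together give the exponent in (1.5) for $2<C<2+\sqrt2$. In this range, preprocessing guarantees a decoder of polynomial order when $K\ge N^{1/2+\epsilon}$, and it cannot do so when $K\le N^{1/2-\epsilon}$.

**Remark 6.3** *We do not know whether the exponent $r$ in Theorem 6.1 is optimal for $C\ge2+\sqrt2$. The hardness results leave open the single value $C=2$. We also do not know whether Theorem 5.1 holds for signals with a bounded number of nonzero entries, or whether a version with $N^\epsilon$ nonzero entries follows from $\mathrm{NP}\ne\mathrm{RP}$.*
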